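# Linear Time Multimodal Regression and the Complexity of Its Error Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact regression by sequences with several modes. For weighted least squares with a penalty on each mode, we give a linear time algorithm, where the classical method is quadratic. We compute the best fits with $1,2,\dots,k$ modes in $O(nk)$ total time. Under the Strong Exponential Time Hypothesis this is optimal up to a factor $n^{o(1)}$, even if only the $k$ errors are wanted. A single prescribed $k$ takes $O(n\log\log k)$ expected time. The algorithms extend to the $L_1$ norm at the cost of a factor $\log K$, where $K$ is the number of distinct data values.

## 1 Introduction

*Multimodal regression* is the following problem. We are given data $x_1,\dots,x_n\in\mathbb R$ with weights $\omega_t>0$. The error of a fit $\mathbf w=[w_1,\dots,w_n]$ in the $L_p$ norm is

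$$\mathcal E(\mathbf w)=\sum_{t=1}^n \ell_t(w_t),\qquad \ell_t(z)=\omega_t|x_t-z|^p .$$

A fit is *isotonic* if it is nondecreasing, and *unimodal* if it is nondecreasing and then nonincreasing. It is *$k$-modal* if it is a concatenation of at most $k$ unimodal sequences, that is, if it has at most $k$ peaks. Let $f(k)$ be the least error of a $k$-modal fit. We call $f(1),f(2),\dots$ the *error curve*. The *penalized* problem is to minimize $f(k)+\lambda k$ for a given $\lambda\ge0$ and to return the fit.

We prove the following.

- (i) Penalized $L_2$ regression takes $O(n)$ time, however many modes the answer has.
- (ii) The $L_2$ regressions with $1,\dots,k$ modes can all be found in $O(nk)$ time. In particular, $k$-modal regression takes linear time for every fixed $k$.
- (iii) A single $k$ takes $O(n\log k)$ time deterministically, and $O(n\log\log k)$ expected time with randomization.
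- (iv) For no $\epsilon>0$ can the $L_2$ errors $f(1),\dots,f(k)$ be computed in $O((nk)^{1-\epsilon})$ time, unless the Strong Exponential Time Hypothesis (SETH) fails.

Results (i)–(iii) hold for the $L_1$, quantile and Huber losses with an extra factor $\log K$, where $K$ counts the distinct breakpoints of the losses. The algorithms are exact on a real RAM with square roots. Logarithms in time bounds are taken to be at least 1.

Multimodal fits locate peaks without assuming a parametric form for them. They are used in spectroscopy [8], and in marine biology, astroparticle physics and breath gas analysis [16]. When the number of peaks is unknown, one either pays a price for each peak or inspects the error curve. Results (i) and (iv) show that these two approaches differ in complexity by a factor of almost $n$.

After reviewing earlier work, we develop the main tool in Section 2. It is a linear time prefix-isotonic regression in which the fit may start anywhere, at a price. Section 3 derives (i)–(iii), and Section 4 proves (iv).

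### 1.1 Previous Work

Pooling adjacent violators (PAV) solves $L_2$ isotonic regression in linear time, and it is valid for all convex losses [3]. Stout [20] obtained unimodal regression from prefix-isotonic regression, in $O(n)$ time for $L_2$ and $O(n\log n)$ time for $L_1$. Boyarshinov and Magdon-Ismail [4], whose paper is our starting point, gave an $O(n\log K)$ algorithm for $L_1$ isotonic regression and linear time $L_\infty$ prefix-isotonic and unimodal algorithms. The prefix method works because each monotone part of a unimodal fit has one known end. With two or more modes this is no longer true.

For least squares with $k$ monotone sections, the best published bound that we know is the $O(n^2+kn\log n)$ of Demetriou and Powell [9]. See [6] for strictly convex losses and [7] for software. For the unweighted $L_\infty$ norm, Lemire, Brooks and Yan [17] give an $O(nk)$ algorithm.

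We use several tools for Monge arrays: the SMAWK algorithm [1], the on-line scheme of Galil and Park [13] (see also Eppstein [11]), and Lagrangian search for $k$-link paths [2, 19, 21]. Chi and Lian [5] recently solved the $k$-link problem in $O(n\log n)$ time. Such bounds count an array entry as one step. Our entries are themselves regression problems, so these tools do not directly give linear time.

The new idea is to search a different array, whose columns are ranges of the fitted *level* at a split point. We show that its entries are cheap in exactly the order in which SMAWK asks for them. Treating the error as a function of the last level is familiar from Rote [18] and Hocking et al. [14].

## 2 Prefix-Isotonic Regression with Many Starting Points

We write $(a,b]$ for $\{a+1,\dots,b\}$. In this section and the next, the $\ell_t$ are arbitrary finite convex functions, and $Z=[z_-,z_+]$ is a nondegenerate interval containing a minimizer of each. Clipping a fit to $Z$ preserves its shape and does not raise its error, so all fitted values will lie in $Z$.

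Let $Q_{ab}=\sum_{t\in(a,b]}\ell_t$. We access the losses through three *block queries*:

- VALUE returns $Q_{ab}(z)$.
- MEAN returns a minimizer $\mu_{ab}$ of $Q_{ab}$ on $Z$.
- ROOT returns a solution of $Q_{ab}(z)=c$ in a given interval, provided $c$ lies between the values of $Q_{ab}$ at its ends.

An *operation* is an elementary step or a block query.

**Proposition 2.1** *Suppose each $\ell_t$ is piecewise quadratic with $O(1)$ breakpoints, and there are $K$ distinct breakpoints in all. After $O(n\log(K+2))$ preprocessing, a block query takes $O(\log(K+2))$ time. For $L_2$ it takes constant time.*

**Proof:** For $K=0$, use prefix sums of the coefficients. In general, $\ell_t$ is a quadratic plus, for each breakpoint, a quadratic correction that applies to its right. Build a balanced search tree on the breakpoints. At each node, list the corrections in its subtree in order of $t$. For each list position, store the corresponding positions in the children, the prefix sum of the corrections in the left subtree, and the prefix sum of those at the node's own key.

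Descending with a fixed $(a,b]$ then gives the formulas for $Q_{ab}$ on both sides of each visited key, in constant time per node. Each query is a binary search followed by a computation with one quadratic. The search is steered by $z$, by the one-sided slopes, or by the sign of $Q_{ab}-c$ inside the current bracket. ■

Let $g(i,j)$ be the error of the isotonic regression on $(i,j]$, with $g(i,i)=0$. Given starting prices $c_0,c_1,\dots$, we want

$$D(j)=\min_{0\le i<j}\big(c_i+g(i,j)\big),\qquad j=1,\dots,n. \tag{1}$$

We first treat the case in which every start precedes every end. Fix $l\le m<p$, and consider

$$E(j)=\min_{l\le i\le m}\big(c_i+g(i,j)\big),\qquad j\in(m,p].$$

Let $L_i(z)$ be the least error of an isotonic fit on $(i,m]$ with all values $\le z$. Let $R_j(z)$ be the least error of an isotonic fit on $(m,j]$ with all values $\ge z$. Both are convex, being partial minima of convex functions, and $g(i,j)=\min_z(L_i(z)+R_j(z))$. Hence

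$$E(j)=\min_{z\in Z}\big(F(z)+R_j(z)\big),\qquad F=\min_{l\le i\le m}(c_i+L_i). \tag{2}$$

The function $F$ need not be convex.

**Lemma 2.2**

- (i) *$g(i,j)+g(i',j')\le g(i,j')+g(i',j)$ for $i\le i'\le j\le j'$.*
- (ii) *$R_{j'}-R_j$ is nondecreasing for $m\le j\le j'$.*
- (iii) *$L_i-L_{i'}$ is nonincreasing for $i\le i'\le m$.*

**Proof:** Replacing two fits by their pointwise maximum and minimum, where both are defined, preserves their total error.

For (i), take optimal fits on $(i,j']$ and $(i',j]$. Join the maximum to the part on $(i,i']$, and join the minimum to the part on $(j,j']$. This gives isotonic fits on $(i,j]$ and $(i',j']$.

For (ii), let $z\le z'$ and take optimal fits for $R_{j'}(z')$ and $R_j(z)$. The maximum is feasible for $R_j(z')$. The minimum, followed by the part on $(j,j']$, is feasible for $R_{j'}(z)$. Part (iii) is symmetric. ■

Put $\bar R_j=R_j-g(m,j)$ and $\bar L_i=L_i-g(i,m)$. Since $\bar R_j(z_-)=0$, part (ii) shows that $\bar R_j(z)$ is nondecreasing in $j$. The next proposition is PAV in the form that we need.

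**Proposition 2.3** *In $O(p-l)$ operations we can compute all $g(m,j)$ and $g(i,m)$, together with levels $s_j,s_i\in Z$ for $l\le i<m<j\le p$, such that*

$$\bar R_j(z)=\begin{cases}\bar R_{j-1}(z)& z\le s_j,\\ Q_{mj}(z)-g(m,j)& z\ge s_j,\end{cases}
\qquad
\bar L_i(z)=\begin{cases}Q_{im}(z)-g(i,m)& z\le s_i,\\ \bar L_{i+1}(z)& z\ge s_i.\end{cases}$$

**Proof:** By symmetry we consider only $R$. Call $(a,b]$ *flat at $h$* if, for all $a\le t\le b$, the function $Q_{at}$ is nonincreasing on $[z_-,h]$ and $Q_{tb}$ is nondecreasing on $[h,z_+]$. A single point is flat at a minimizer of its loss.

On a flat block, the constant $\max(h,z)$ is a best isotonic fit with values $\ge z$. Indeed, any such fit can be brought to this constant by repeatedly lowering its top level set and raising its bottom level set, and neither move increases the error.

Suppose $(a,c]$ is flat at $h_1$ and $(c,b]$ is flat at $h_2\le h_1$. Clipping $\mu_{ab}$ to $[h_2,h_1]$ gives a minimizer $h$ of $Q_{ab}$. We claim that $(a,b]$ is flat at $h$. The condition on $Q_{at}$ is clear for $t\le c$. For $t>c$, write $Q_{at}=Q_{ac}+Q_{ct}$ on $[z_-,h_2]$ and $Q_{at}=Q_{ab}-Q_{tb}$ on $[h_2,h]$; both are nonincreasing there. The condition on $Q_{tb}$ is symmetric.

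Now keep a stack of flat blocks with increasing levels. Append each point $j$, and merge the last two blocks until the levels increase again. Let $s_j$ be the last level and $\mathbf w$ the resulting fit. Then $R_j(z)=\sum_t\ell_t(\max(w_t,z))$, which is $Q_{mj}(z)$ for $z\ge s_j$. Also $\bar R_j(z)=\sum_{t:w_t<z}(\ell_t(z)-\ell_t(w_t))$. Every old block absorbed at step $j$ had level at least $s_j$, so step $j$ does not change this sum when $z\le s_j$. There are fewer merges than points. ■

In particular these functions are continuous. A *piece* of a function is a closed interval on which it has the form $\text{const}+Q_{am}$, stored with the constant and the index $a$.

**Lemma 2.4** *$F$ can be split into $O(m-l+1)$ consecutive pieces in $O(m-l+1)$ operations.*

**Proof:** Let $F_i=\min_{i\le i'\le m}(c_{i'}+L_{i'})$ and $e_i=c_i+g(i,m)$. We process $i=m,m-1,\dots,l$, maintaining a point $y$ and a number $e$ such that $F_i=e+\bar L_i$ on $[y,z_+]$. We also keep three doubly linked lists of pieces:

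- $\mathcal F$ describes $F_i$ to the left of $y$.
- $\mathcal B$ describes $\bar L_i$ to the left of $y$.
- $\mathcal A$ describes $\bar L_i$ to the right of $y$.

Initially $y=z_-$, $e=c_m$, and $\mathcal A$ holds the zero function. We pass from $i+1$ to $i$ in two steps.

(a) If $s_i\le y$, replace the part of $\mathcal B$ over $[z_-,s_i]$ by the single piece $Q_{im}-g(i,m)$. If $s_i>y$, replace all of $\mathcal B$ by that piece, move the part of $\mathcal A$ over $[y,s_i]$ to $\mathcal F$ with $e$ added, and set $y=s_i$. By Proposition 2.3, $\mathcal B$ and $\mathcal A$ now describe $\bar L_i$. The list $\mathcal F$ describes $F_{i+1}$ to the left of $y$, and $F_{i+1}=e+\bar L_i$ to the right.

(b) The function $G=c_i+L_i-F_{i+1}$ is continuous. It is nonincreasing by Lemma 2.2(iii), and it equals $e_i-e$ on $[y,z_+]$. If $e_i\ge e$, then $F_i=F_{i+1}$ and we are done.

Otherwise scan $\mathcal B$ and $\mathcal F$ together, leftward from $y$, until $G\ge0$ at an endpoint of a piece. On the last interval scanned, $G$ has the form $\text{const}\pm Q_{aa'}$, so ROOT finds a zero $y'$. If there is no such endpoint, let $y'=z_-$. Then $F_i=F_{i+1}$ to the left of $y'$, and $F_i=e_i+\bar L_i$ on $[y',z_+]$. Delete the part of $\mathcal F$ over $[y',y]$, move that part of $\mathcal B$ to $\mathcal A$, and set $y=y'$ and $e=e_i$.

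Each index creates $O(1)$ pieces, including those created by splitting. Its work is proportional to one plus the number of pieces moved or deleted. A piece travels only in the direction $\mathcal B\to\mathcal A\to\mathcal F$, so the total is linear. ■

For a piece $I$ of $F$, define

$$\varphi_j=F+\bar R_j,\qquad M(j,I)=\min_{z\in I}\varphi_j(z).$$

The function $\varphi_j$ is convex on each piece, and $E(j)=g(m,j)+\min_I M(j,I)$ by (2). Order the columns of $M$ by decreasing $z$. If $j<j'$ and $I$ precedes $I'$, then Lemma 2.2(ii), applied at the minimizers of the two terms on the right, gives

$$M(j,I)+M(j',I')\le M(j,I')+M(j',I).$$

Thus $M$ is a Monge array. It remains to evaluate its entries.

At *depth* $d$ we consider only the rows $j_r=m+r2^d$, for $1\le r\le q_d=\lfloor(p-m)/2^d\rfloor$, and we put $j_0=m$. Each interval $Y=(j_{r-1},j_r]$ is a *batch*. Let $\sigma(Y)=\min_{t\in Y}s_t$, and let $\tau(Y)$ be the last $t$ attaining this minimum. These values can be computed for all depths in $O(p-m)$ operations. By Proposition 2.3,

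$$\varphi_{j_r}=\varphi_{j_{r-1}}\quad\text{on }[z_-,\sigma(Y)]. \tag{3}$$

**Lemma 2.5** *Let $Y$ be a batch of depth $d$ ending at $j$, and let $I\subseteq[\sigma(Y),z_+]$ be a closed subinterval of a piece. The minimum of $\varphi_j$ on $I$, and a minimizer, can be found in $O(d+1)$ operations.*

**Proof:** Let $F=\text{const}+Q_{am}$ on $I$. If $d=0$, then $\varphi_j$ is a known constant plus $Q_{aj}$ on $I$, and we clip $\mu_{aj}$ to $I$. Otherwise let $Y_1,Y_2$ be the two halves of $Y$, and put $\sigma=\sigma(Y_2)$ and $\tau=\tau(Y_2)$.

Suppose $\sigma$ is interior to $I$. Since $s_t>\sigma$ for $t\in(\tau,j]$, we have $\varphi_j=\varphi_\tau=\text{const}+Q_{a\tau}$ just to the right of $\sigma$. If $\mu_{a\tau}>\sigma$, then $\varphi_j$ is nonincreasing there, and by convexity we may discard the part of $I$ to the left of $\sigma$. Otherwise $\varphi_j$ is nondecreasing there, and we discard the part to the right.

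Now $I$ lies on one side of $\sigma$. If $I\subseteq[\sigma,z_+]$, recurse on $Y_2$. If not, then $\sigma(Y)<\sigma$, so $\sigma(Y_1)=\sigma(Y)$. By (3) applied to $Y_2$, we may then recurse on $Y_1$. ■

A *sweep* at depth $d$ is a sequence of requests for entries $M(j_r,I)$ that never returns to an earlier column. Requests may depend on earlier answers, and $r$ may move in either direction. The *length* of the sweep is the number of requests plus the total distance moved by $r$.

**Lemma 2.6** *A sweep of length $P$ at depth $d$ can be served in $O((d+1)(P+q_d))$ operations.*

**Proof:** Let $\sigma_r$ be the value of $\sigma$ on the $r$-th batch, and let $\sigma_0=-\infty$. Keep a doubly linked list of *live* rows, initially $0,\dots,q_d$. While the current column is $I=[\alpha,\beta]$, every deleted row will have $\sigma_r\ge\beta$. By (3), the function of row $r$ then agrees on $I$ with that of the last live row $r'\le r$. We keep a pointer to $r'$, at constant cost per unit move of $r$.

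Call a live row an *anchor* if $\sigma_r\le\alpha$. A *run* consists of an anchor and the live rows between it and the next anchor, or the end of the list. The first time a request for column $I$ falls in a run, we compute and store the answers for that whole run, as follows.

The anchor is handled by Lemma 2.5, or by a clipped MEAN if it is row 0. Now let $r$ be a later row of the run, and let its live predecessor have function $\varphi$ and minimizer $z$ on $I$. We have $\varphi_{j_r}\ge\varphi$ on $I$, with equality up to $\sigma_r$.

- If $z\le\sigma_r$, the answer is unchanged.
- If $z>\sigma_r$, then $\varphi$ is nonincreasing on $[\alpha,\sigma_r]$. So $\varphi_{j_r}$ has a minimizer in $[\sigma_r,\beta]$, where Lemma 2.5 applies.

When the sweep leaves $I$, delete the non-anchor rows of all processed runs, and move the pointer to the anchor of its run. The deleted rows have $\sigma_r>\alpha$, and every later column lies in $[z_-,\alpha]$, so the invariant persists.

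Each request causes at most one anchor to be processed. Every other processed row is deleted, which happens to it only once. ■

We now run SMAWK [1] on $M$. At depth $d$ it receives $N_d$ columns and makes two passes.

In the first pass it keeps a stack of at most $q_d$ columns, and we store the $h$-th of them with its entry in row $j_h$. Each column $I$ in turn pops the stack as long as the height $h$ is positive and $M(j_h,I)$ is less than the stored entry. It is then pushed if there is room. The surviving columns go to depth $d+1$, which finds the first minimum of each row with even $r$. The second pass scans each row with odd $r$ between the minima of its neighbors.

Both passes are sweeps of length $O(N_d+q_d)$. We have $N_0=O(m-l+1)$ and $N_{d+1}\le q_d$. By Lemma 2.6, the total cost is

$$O\Big(N_0+\sum_{d\ge0}(d+1)\frac{p-m}{2^d}\Big)=O(p-l).$$

**Theorem 2.7** *All values $E(j)$, $j\in(m,p]$, can be computed in $O(p-l)$ operations.*

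**Summary.** When a single split point separates the starts from the ends, choosing the best start for every end costs only a constant factor more than one PAV pass.

### 2.1 Many Starting Points: Algorithms

We return to (1), and allow $c_j$ to be disclosed only after $D(j)$ has been reported. Algorithm 1 follows the scheme of Galil and Park [13]. The scheme suits our problem because, outside Theorem 2.7, it needs only errors with a common right end.

---

**Algorithm 1** Prefix-isotonic regression with many starting points.

```
 1: l ← 0; m ← 0; T[j] ← ∞ for all j; read c_0;
 2: while m < n do                                    {one phase}
 3:    p ← min(n, 2m − l + 1);
 4:    compute E(j) for j in (m, p] by Theorem 2.7;
 5:    for each such j with E(j) < T[j], set T[j] ← E(j), Left[j] ← l;
 6:    compute g(i, p) for m < i < p by one backward PAV pass;
 7:    for i = m + 1 to p do
 8:       report D(i) = T[i]; read c_i;
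 9:       if i = p then m ← p;
10:       else if c_i + g(i, p) < T[p] then l ← i; m ← i; break;
11:    end for
12: end while
```

---

A phase *covers* the pair $(i,j)$ if $l\le i\le m<j\le p$.

**Lemma 2.8** *Before $D(j)$ is reported, some phase has covered $(i,j)$, where $i$ is the smallest minimizer in (1). Hence the reported values are correct.*

**Proof:** We maintain the following at the start of each phase. For every $j>m$, the smallest minimizer $i$ of $c_i+g(i,j)$ over $i\le m$ either satisfies $i\ge l$, or $(i,j)$ has already been covered. After line 5, therefore, $T[j]$ is the minimum over all $i\le m$, for each $j\in(m,p]$. Let $i_0\le m$ attain $T[p]$.

Suppose $i$ fails the test in line 10. Then $i_0$ is at least as good as $i$ at $p$. By Lemma 2.2(i), it is at least as good at every $j\in(i,p]$. This proves the claim for the values reported in the phase.

Suppose $i$ passes the test. Then it is strictly better at $p$ than every earlier start, and by Lemma 2.2(i) this remains true at every $j\ge p$. For $j\in(i,p]$, the smallest minimizer among $0,\dots,i$ is either $i$ or a start $\le m$, which has been covered. So the invariant holds with $l=m=i$. Line 9 leaves $l$ unchanged and also preserves the invariant. ■

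A phase costs $O(m-l+1)$ operations. While $l$ is fixed, $m-l+1$ doubles from one phase to the next, so the last such phase dominates the cost. After it, either $l$ increases by at least $m-l+1$ or the algorithm ends. The total is $O(n)$.

We also need minimizers. To find the largest minimizer $i$ for $j$, run PAV backward from $j$ until $c_i+g(i,j)=D(j)$. This takes $O(j-i)$ operations.

To find the smallest minimizer $i$, continue the scan down to $\mathrm{Left}[j]$. Consider the phase that last set $\mathrm{Left}[j]$. It is no later than the phase in Lemma 2.8, and $l$ never decreases, so its $l$ is at most $i$. It found some minimizer, so its $m$ satisfies $i\le m<j$. Charge the scan to this phase. For pairwise disjoint intervals $(i,j]$, each phase is charged at most once, because only one of the intervals contains $m+1$.

**Theorem 2.9** *The values $D(1),\dots,D(n)$ can be computed in $O(n)$ operations, even if each $c_j$ is disclosed only after $D(j)$. Smallest or largest minimizers can then be traced in $O(n)$ total operations, provided the resulting intervals $(i,j]$ are pairwise disjoint.*

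## 3 Multimodal Regression

Let $g^{\downarrow}$ be the analogue of $g$ for nonincreasing fits. Section 2 applies to it after the substitution $z\mapsto-z$. The unimodal error on $(i,j]$ is

$$u(i,j)=\min_{i<m\le j}\big(g(i,m)+g^{\downarrow}(m,j)\big).$$

**Lemma 3.1** *$u(i,j)+u(i',j')\le u(i,j')+u(i',j)$ for $i\le i'<j\le j'$.*

**Proof:** Let $m$ and $m'$ be optimal for $u(i,j')$ and $u(i',j)$. If $m\le m'$, apply Lemma 2.2(i) to the descending parts $(m,j']$ and $(m',j]$. If $m>m'$, apply it to the ascending parts $(i,m]$ and $(i',m']$. In both cases the four resulting parts form unimodal fits on $(i,j]$ and $(i',j']$. ■

A *segmentation* of an index interval $J$ is a partition into nonempty intervals, each costing its unimodal error. Let $f_J(t)$ be the least cost with $t$ segments, for $1\le t\le|J|$. This is the $t$-modal error on $J$, since splitting a segment never increases the cost.

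The *gains* of $J$ are the numbers $\delta_J(t)=f_J(t)-f_J(t+1)\ge0$, counted with multiplicity. A segmentation is *$\lambda$-optimal* if it minimizes its cost plus $\lambda$ times its number of segments. We drop the subscript when $J=(0,n]$.

The following facts hold for any segment costs satisfying Lemma 3.1. See [2] and [21, Theorem 3.1 and Lemmas 3.2–3.4].

**P1:** The gains $\delta_J(t)$ are nonincreasing in $t$. The least and greatest numbers of segments in a $\lambda$-optimal segmentation are therefore
$$\kappa_J^-(\lambda)=1+\#\{t:\delta_J(t)>\lambda\},\qquad \kappa_J^+(\lambda)=1+\#\{t:\delta_J(t)\ge\lambda\}.$$

**P2:** Tracing back from the right end, and always choosing the smallest (largest) optimal previous endpoint, gives $\kappa_J^-$ (respectively $\kappa_J^+$) segments.

**P3:** These two segmentations can be spliced into a $\lambda$-optimal one with any intermediate number of segments. This takes $O(|J|)$ steps and evaluates no costs.

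**P4:** Neither $\kappa_J^-(\lambda)$ nor $\kappa_J^+(\lambda)$ decreases when $J$ is enlarged.

We will use the fact that gains can be counted almost locally. For a segmentation $S$ of $(0,n]$, let $n_S(J)$ be the number of its right endpoints that lie in $J$.

**Lemma 3.2**

- (i) *If $S$ is $\lambda$-optimal with $\kappa^\pm(\lambda)$ segments, then $|\kappa_J^\pm(\lambda)-n_S(J)|\le1$, with the same sign in both places.*
- (ii) *Partition $(0,n]$ into $r$ intervals, called windows. In any real interval, the number of gains of $(0,n]$ differs by at most $2r$ from the total number of gains of the windows.*

**Proof:** A union of $v$ consecutive segments of $S$ has $\kappa^\pm=v$, since otherwise we could replace those segments and contradict the choice of $S$. The interval $J$ contains at least $n_S(J)-1$ whole segments, and it is covered by at most $n_S(J)+1$. So P4 gives (i).

Summing (i) over the windows gives $|\kappa^\pm-\sum_J\kappa_J^\pm|\le r$. By P1, the number of gains in an interval is a difference of two values of $\kappa^\pm$. This gives (ii). ■

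### 3.1 Multimodal Regression: Algorithms

Let $V(j)$ be the optimal penalized cost on $(0,j]$, with $V(0)=0$. Then

$$U(j)=\lambda+\min_{0\le i<j}\big(V(i)+g(i,j)\big),\qquad V(j)=\min_{1\le m\le j}\big(U(m)+g^{\downarrow}(m,j)\big). \tag{4}$$

We run two copies of Algorithm 1 in alternation. The first has starting prices $V(i)$ and yields $U(j)$. The second works on $(1,n]$ with starting prices $U(m)$ and yields the minimum over $m<j$. Comparing this with $U(j)$ gives $V(j)$, and both copies then receive their next price.

By Lemma 2.2(i), the smallest and largest minimizers for $U(m)$ are nondecreasing in $m$. Choosing the smallest (largest) $m$, and then the smallest (largest) $i$, therefore implements P2. This takes $O(n)$ operations by Theorem 2.9. PAV on the monotone parts recovers the fit.

For the error curve we use (4) in layers, with $\lambda=0$. Start from $U_1(j)=g(0,j)$. Compute $V_t$ from $U_t$, and $U_{t+1}$ from $V_t$, with $V_t(0)=0$. Each layer takes $O(n)$ operations, and $V_t(n)=f(t)$. Each of the fits can be traced in $O(n)$ operations using largest minimizers.

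**Theorem 3.3** *The $\lambda$-optimal segmentations with $\kappa^-(\lambda)$ and $\kappa^+(\lambda)$ segments, and their fits, can be computed in $O(n)$ operations. The optimal $t$-modal fits for $t=1,\dots,k$ can be computed successively, in $O(n)$ operations each.*

The same layers handle any prescribed pattern of ascending and descending sections, at $O(n)$ operations per section.

**A prescribed number of modes.** Let $2\le k<n$; the other cases are immediate. We search for a suitable penalty, as in [2]. We give the search in full because it may access the segment costs only through Theorem 3.3.

To *test* $\lambda$ is to compute the two extreme segmentations. If $\kappa^-(\lambda)\le k\le\kappa^+(\lambda)$, then P3 solves the problem. This happens in particular at $\lambda^*=\delta(k)$. Until it happens, we keep an open interval $\Lambda=(\lambda_1,\lambda_2)$ with $\kappa^+(\lambda_2)<k<\kappa^-(\lambda_1)$. It contains

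$$\Delta=\kappa^-(\lambda_1)-\kappa^+(\lambda_2)$$

gains, and $\lambda^*$ is the $h$-th largest of them, where $h=k+1-\kappa^+(\lambda_2)$. An unsuccessful test inside $\Lambda$ shrinks it to the side containing $\lambda^*$.

*Initialization.* Take $\lambda_2=\delta(1)+1$. If $k>\sqrt n$, test $\lambda_1=0$. Either this succeeds or we have a valid interval with $\Delta<n<k^2$.

If $k\le\sqrt n$, split the data into $k$ windows of nearly equal length. They have $n-k\ge k$ gains in all. Let $\lambda_1$ be the $k$-th largest of these. Each successive gain of a window costs one layer, or $O(n/k)$ operations, so merging the lists finds $\lambda_1$ in $O(n+k^2)=O(n)$ operations. Lemma 3.2(i) gives $\kappa^+(\lambda_1)\ge k$ and $\kappa^-(\lambda_1)<3k$. So testing $\lambda_1$ either succeeds or leaves $\Delta<3k$.

*Windows.* Let $S_1$ and $S_2$ realize $\kappa^-(\lambda_1)$ and $\kappa^+(\lambda_2)$. As $j$ increases, $n_{S_1}((0,j])-n_{S_2}((0,j])$ moves from $0$ to $\Delta$ in steps of size at most one. Given an integer $b\ge1$, cut where it first reaches each positive multiple of $b$ below $\Delta$. This gives $r=\lceil\Delta/b\rceil$ windows. By Lemma 3.2(i), each has at most $b+2$ gains in $\Lambda$. Call the multiset of all these gains the *pool*.

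We can list the pool gains of a window $J$ in $O(b|J|)$ operations by the chord method [10]. Tests on $J$ at the ends of an open interval reveal the number and the sum of its gains inside that interval. If there are any, test their average, record its multiplicity as a gain, and recurse on both sides. Either all these gains equal the average or both sides are nonempty, so $O(b)$ tests suffice.

*A deterministic round.* Take $b=24$ and list the pool. If $\Delta\le24$, there is one window and we have found $\lambda^*$. Otherwise $r\le\Delta/12$, and we test the median of the pool. By Lemma 3.2(ii), the pool is nonempty and the new $\Delta$ is at most $(\Delta+2r)/2+2r\le3\Delta/4$. A round costs $O(n)$ operations, and $O(\log k)$ rounds suffice.

*A randomized round.* Here we bracket $\lambda^*$ by sampling, as in [12]. Take $b=\lceil\Delta^{1/4}\rceil$, select each window independently with probability $1/b$, and list the pool gains of the selected windows. The expected cost is $O(n)$.

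Fix a decreasing order of the pool. Let $X_t$ be $b$ times the number of sampled gains among its first $t$ members. Then $\mathbb E X_t=t$ and $\operatorname{Var}X_t\le br(b+2)^2=O(\Delta^{3/2})$. Put $e=\lceil C\Delta^{5/6}\rceil$, where $C$ is a large constant. Apply Chebyshev's inequality at the $O(\Delta^{1/6})$ multiples of $e$ and at the last index. With probability at least $1/2$, all these deviations are at most $e$, and then $|X_t-t|\le2e$ for every $t$ by monotonicity. In this event, $b$ times the sample count in any subinterval of $\Lambda$ is within $e'=4e+2r=O(\Delta^{5/6})$ of the number of gains of $(0,n]$ there.

Let $\gamma_t$ be the $t$-th largest sampled gain. Put $\gamma_t=\lambda_2$ for $t\le0$, and $\gamma_t=\lambda_1$ beyond the sample. Using linear time selection, find and test $\gamma_{t'}$ and $\gamma_{t''}$, where

$$t'=\lfloor(h-e')/b\rfloor,\qquad t''=\lceil(h+e')/b\rceil .$$

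In the event above, fewer than $h$ gains in $\Lambda$ exceed $\gamma_{t'}$, and at least $h$ are $\ge\gamma_{t''}$. So these two values bracket $\lambda^*$. At most $b(t''-t')+e'=O(\Delta^{5/6})$ gains lie strictly between them.

Since $\Delta$ never increases, an expected $O(\log\log k)$ rounds reduce it to a constant, and deterministic rounds finish the search. The tests are exact, so the answer is always correct.

**Theorem 3.4** *An optimal $k$-modal fit can be computed in $O(n\log k)$ operations deterministically, or in $O(n\log\log k)$ expected operations.*

Proposition 2.1 converts Theorems 3.3 and 3.4 into the time bounds (i)–(iii) of the introduction.

## 4 A Lower Bound for the Error Curve

One point of the error curve costs nearly linear time, so one might hope to share most of the work between different points. We show that this would refute SETH [15], which asserts that no single $\epsilon>0$ allows $c$-SAT on $\nu$ variables to be solved in $O(2^{(1-\epsilon)\nu})$ time for every $c$. This section concerns weighted $L_2$ regression.

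We pass through a *priced partition* problem. Its input consists of values $y_1\ge\dots\ge y_N$ in $[0,Y]$, weights $\omega_t\ge1$, and a real price $\pi_s$ for the *gap* between $y_s$ and $y_{s+1}$. The *scatter* of a set of points is its weighted sum of squared deviations from its weighted mean. Cutting at a set of gaps costs their total price plus the total scatter of the resulting blocks. Let $h(t)$ be the least cost with exactly $t$ cuts.

**Proposition 4.1** *For any $0<\eta\le1/2$, we can construct a regression instance with $3N-1$ points, and numbers $R$ and $R_0$, such that*

$$\big|f(k)-\big(R_0-2Rk+h(k-1)\big)\big|\le\eta\qquad(1\le k\le N).$$

**Proof:** Put $\pi_N=0$ and

$$\Pi=\Big\lceil1+\sum_s|\pi_s|+Y^2\sum_t\omega_t\Big\rceil,\qquad C=3\Pi,\qquad R=2CN^2.$$

After each $y_s$ insert an *upper spike* with value $H$ and *reward* $R+Cs-\pi_s$. If $s<N$, follow it by a *lower spike* with value $-H$ and reward $R-Cs$. A spike with reward $\rho$ has weight $\rho/H^2$.

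Let $T$ be the sum of the rewards, and set $B=Y+T+\Pi$, $H=\lceil3TB/\eta\rceil$ and $R_0=T+R-CN$. A spike fitted by a value in $[-B,B]$ has error within $\rho\eta/T$ of its reward $\rho$.

Given $k-1$ cuts, fit exactly the spikes in those gaps and the final spike. Fit each block, including its interior spikes, by its mean. This fit is $k$-modal, so

$$f(k)\le T-(2k-1)R-CN+h(k-1)+\eta. \tag{5}$$

Conversely, take an optimal $k$-modal fit. The zero fit has error at most $T+\Pi$, so every original point has its fitted value in $[-B,B]$. Call an upper spike *active* if its fitted value exceeds $B$, and a lower spike active if its fitted value is below $-B$. If the active rewards sum to $\Sigma$, the spikes contribute error at least $T-\Sigma-\eta$. By (5),

$$\Sigma\ge(2k-1)R+CN-\Pi. \tag{6}$$

In a unimodal segment, no value is smaller than both an earlier and a later value. Hence each segment contains at most one active upper spike, and each active lower spike forces a segment boundary in its gap. So at most $k$ upper and $k-1$ lower spikes are active. If fewer were active, we would have $\Sigma\le(2k-2)R+CN^2+\Pi$, contradicting (6).

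Let the active lower spikes lie in gaps $s_1<\dots<s_{k-1}$, and put $s_k=N$. The $i$-th segment contains the $i$-th active upper spike, which lies in some gap $p_i\le s_i$. If $p_i<s_i$ for some $i$, then $\Sigma\le(2k-1)R+CN-C+\Pi$, again contradicting (6). Thus $p_i=s_i$ for all $i$, and $\Sigma=(2k-1)R+CN-\sum_i\pi_{s_i}$.

In each segment the original points precede the active upper spike, so their fit is nondecreasing. Their data are nonincreasing, so their error is at least their scatter. Therefore $f(k)\ge T-(2k-1)R-CN+h(k-1)-\eta$. ■

Next we make the number of cuts control the common difference of an arithmetic progression. Let $r\ge2$, $q\ge1$ and $m\ge rq$. Let $A_1,\dots,A_r$ be nonnegative integer arrays indexed by $-m,\dots,m$, and let $M>\sum_i\max A_i$ be an integer. For $1\le d\le q$, define

$$A^*(d)=\min_x\sum_{i=1}^rA_i(x-id),$$

where $x$ ranges over the integers for which all the indices are valid.

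**Proposition 4.2** *Let $W=100M(r+1)m^3$. We can construct a priced partition instance with $N=(r+2)(2m+2)$ points, and numbers $h_0(d)$, such that*

$$\Big|h(2d+r)-h_0(d)-\frac{A^*(d)}{8MW}\Big|\le\frac1{32MW}\qquad(1\le d\le q).$$

**Proof:** Use consecutive groups $G_0,\dots,G_{r+1}$, where all points of $G_i$ have value $r+1-i$. Each group consists of a heavy point of weight $W-m$, then $2m$ points of weight 1, then another heavy point of weight $W-m$. Label its inner gaps $x=-m,\dots,m$. Gap $x$ has weight $W+x$ of the group on its left and $W-x$ on its right.

Put $\Gamma=(r+1)(m+1)$, and set the prices as follows.

- For $1\le x\le q$, gap $x$ of $G_0$ and gap $-x$ of $G_{r+1}$ have price $-(q+1-x)\Gamma$.
- For $1\le i\le r$, gap $x$ of $G_i$ has price $(\theta_ix^2+A_i(x)/M)/(8W)$, where $\theta_1=\theta_r=3$ and otherwise $\theta_i=4$. These prices lie in $[0,1]$.
- All other gaps, including those between groups, are *forbidden* and have price $(r+1)W$.

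The negative prices sum to at least $-W/100$.

Suppose every group is cut and no forbidden gap is used. Then exactly $r+1$ blocks have nonzero scatter. Each runs from the last cut $x$ of one group to the first cut $x'$ of the next, and its scatter is

$$\frac{(W-x)(W+x')}{2W-x+x'}=\frac{2W-x+x'}{4}-\frac{(x+x')^2}{8W}+\xi,\qquad|\xi|\le\frac{m^3}{W^2}. \tag{7}$$

This lies between $(W-m)/2$ and $(W+m)/2$.

Call a set of $2d+r$ cuts *regular* if it consists of gaps $1,\dots,d$ of $G_0$, gaps $-1,\dots,-d$ of $G_{r+1}$, and one gap $x_i$ in each other group $G_i$. A regular set costs at most $(r+1)(W+m)/2+r$. We claim that every optimal set is regular.

A forbidden gap clearly costs too much. Without forbidden gaps, the two heavy points on either side of each group boundary share a block, and this pair has scatter $(W-m)/2$. The scatter of a block is at least the sum of the scatters of any disjoint subsets of it. An uncut end group raises one pair's contribution to $2(W-m)/3$. An uncut middle group raises two pairs' joint contribution to $2(W-m)$. In either case the cost is at least $(r+1)(W-m)/2+(W-m)/6-W/100$, which is too much.

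So every group is cut, and at most $2d$ cuts lie in the end groups. Any irregular choice of these raises their total price by at least $\Gamma$. The remaining cost can fall by at most $(r+1)m+r<\Gamma$. This proves the claim.

For a regular set, put $x_0=d$ and $x_{r+1}=-d$. The linear terms in (7) telescope to $(r+1)W/2-d/2$. For the quadratic terms, expanding gives

$$\sum_{i=1}^r\theta_ix_i^2-\sum_{i=0}^r(x_i+x_{i+1})^2=\sum_{i=1}^{r-1}(x_i-x_{i+1}-d)^2-(r+1)d^2.$$

Collect all terms that depend only on $d$ into $h_0(d)$. Up to an error of $(r+1)m^3/W^2\le1/(32MW)$, the cost is

$$h_0(d)+\frac1{8W}\Big(\sum_{i=1}^{r-1}(x_i-x_{i+1}-d)^2+\frac1M\sum_{i=1}^rA_i(x_i)\Big).$$

The first sum is a nonnegative integer, and it vanishes exactly when $x_i=x-id$ for some $x$. Such progressions exist because $m\ge rq$. The second term lies in $[0,1)$. So the minimum of the bracket is $A^*(d)/M$. ■

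It remains to encode satisfiability, which we do with the Chinese remainder theorem.

**Theorem 4.3** *Fix $0<\alpha\le1$ and $\epsilon>0$. Consider weighted $L_2$ instances with polynomially bounded integer values and weights, and with $k=n^{\alpha+o(1)}$. If $f(1),\dots,f(k)$ can be computed to within $\pm1$ in $O((nk)^{1-\epsilon})$ time, then SETH is false.*

**Proof:** Take a $c$-CNF formula with $\nu$ variables, for $\nu$ large. We may assume that it has $\nu^{O(1)}$ clauses. Let $b=\lceil2\log_2\nu\rceil$. Split the variables into $\lceil\nu/b\rceil$ bundles of size at most $b$, and give each bundle its own prime in $(2^b,2^{b+1})$. A residue modulo that prime sets the variables of the bundle through its last $b$ bits, and every setting arises in this way. Divide the primes into two classes, with products

$$n_1=2^{\nu/(1+\alpha)+o(\nu)},\qquad q=2^{\alpha\nu/(1+\alpha)+o(\nu)}.$$

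A pair of integers $(x,d)$ defines an assignment: bundles of the first class use the residues of $x$, and bundles of the second class use the residues of $x-d$. Every assignment arises with $0\le x<n_1$ and $1\le d\le q$.

Let $r=2^{(b+1)c}=\nu^{O(1)}$. A clause involves at most $c$ primes. Give it an index $1\le i\le r$ that is $0$ modulo its primes of the first class and $1$ modulo its primes of the second class. The single number $x-id$ then has all the residues that the clause needs. Let $A_i(y)$ count the clauses of index $i$ that are false when $x-id=y$. With $m=n_1+rq$, the formula is satisfiable if and only if $\min_dA^*(d)=0$.

Apply Proposition 4.2, with $M$ one more than the number of clauses, and then Proposition 4.1 with $\eta=1/(64MW)$. Every $A^*(d)$ can now be recovered by rounding from $f(1),\dots,f(k)$, where $k=2q+r+1$. This remains true if each $f(t)$ has a further error of $1/(128MW)$.

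All the numbers constructed are polynomially bounded in $n$. Multiplying the weights by $128MWH^2$ makes them integers and makes an error of $\pm1$ harmless.

Finally, $n=2^{\nu/(1+\alpha)+o(\nu)}$, $k=n^{\alpha+o(1)}$ and $nk=2^{\nu+o(\nu)}$. Constructing and solving the instance takes $2^{(1-\epsilon')\nu+o(\nu)}$ time, where $\epsilon'=\min(\epsilon,\alpha/(1+\alpha))$ does not depend on $c$. ■

The reduction computes the least number of false clauses, so the same speedup would follow for Max-$c$-SAT.

## 5 Conclusion

Least squares regression with a penalty on each mode, or with any fixed number of modes, has the same linear complexity as isotonic regression. In the $L_1$ norm, the $O(n\log K)$ bound of [4] extends from isotonic regression to both of these problems. For the first $k$ points of the weighted $L_2$ error curve, our $O(nk)$ bound is essentially optimal under SETH.

Two questions remain. For a single prescribed $k$ that grows with $n$, our expected time exceeds linear by a factor $\log\log k$, and we do not know whether this factor can be removed. Also, the lower bound relies on weights, so the complexity of the unweighted error curve is open.
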